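# ON THE NUMBER OF LAGRANGE MULTIPLIERS IN DISJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear function is maximized over an intersection of $T$ unions of $m\ge2$ polyhedra in $\mathbf R^n$. We allow several multiplier vectors for each polyhedron and count the vectors needed for a saddle point of the disjunctive Lagrangian. For $T=1$ and solvable partial linear programs, Eremin proved that one vector per polyhedron suffices. Put $d=n-1\ge1$ for the class of problems whose partial programs are all solvable, and $d=n$ for the class of all problems having a saddle point. If $T\le d$, the worst-case number of vectors is exactly $Tm^T$. If $T>d$, it is at most $2d\binom Tdm^d$. This estimate is sharp in order for fixed $d$, and sharp within the factor $16d^3$ when $m\ge2d(d+1)$. The same estimates hold for the number of halfspaces needed to separate $T$ unions of $m$ compact convex sets in $\mathbf R^d$.

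**Keywords:** Disjunctive Lagrangian, saddle point, aggregation of constraints, Helly's theorem, lower bounds.

## 1. INTRODUCTION

Each inequality of a piecewise linear system determines a union of polyhedra [1, Section 4]. A problem with $T$ such constraints therefore has the form

$$P:\ \max\Big\{(c,x)\ \Big|\ x\in\bigcap_{t=1}^T\bigcup_{j=1}^m M_{tj}\Big\},\tag{1.1}$$

where $M_{tj}=\{x\in\mathbf R^n\mid x\ge0,\ F_{tj}(x)\le0\}$ and $F_{tj}(x)=A_{tj}x-b_{tj}$. We call the unions *disjunctions* and the polyhedra *blocks*. The number of rows of $A_{tj}$ is not restricted. A *selection* $J=(j_1,\dots,j_T)$ takes one block from each disjunction and gives the *partial* problem

$$P_J:\ \max\{(c,x)\mid x\in M_J\},\qquad M_J=\bigcap_{t}M_{tj_t}.$$

Following [1], we call $P$ *quite regular* if all the $P_J$ are solvable.

For $T=1$ Eremin [1, 2] introduced the disjunctive Lagrangian

$$(c,x)-\min_{j}\,(u_j,F_{1j}(x))\tag{1.2}$$

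and showed that it has a saddle point when $P$ is quite regular [1, Theorem 6.1]. To use this theorem for $T>1$, one can rewrite the feasible set as the union of the $m^T$ polyhedra $M_J$. The multiplier of each $M_J$ has $T$ components, one for each of its blocks, so $Tm^T$ vectors appear. We ask how far this number can be reduced.

Attach to each block a nonempty finite set $U_{tj}$ of nonnegative vectors. We call $U=(U_{tj})$ a *multiplier system*, write $|U|$ for the total number of its nonzero vectors, and put

$$L(x,U)=(c,x)-\sum_{t=1}^T\min_{j}\max_{u\in U_{tj}}(u,F_{tj}(x)).\tag{1.3}$$

With one vector per block, this is the classical Lagrangian if $m=1$, and it is (1.2) if $T=1$. If $U_{tj}$ is the vertex set of a box $[0,R_{tj}]$, the inner maximum is the penalty term $(R_{tj},F_{tj}^+(x))$ of [1, Section 7].

Call $P$ *proper* if $L$ has a saddle point, and let $\mu(P)$ be the least value of $|U|$ at such a point. For $d\ge1$ and $m\ge2$, let $\mu=\mu(d,T,m)$ denote either of the following two numbers:

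- the maximum of $\mu(P)$ over quite regular problems in $\mathbf R^{d+1}$;
- the maximum of $\mu(P)$ over proper problems in $\mathbf R^{d}$.

For both numbers we prove

$$\mu=Tm^T\qquad\text{if } T\le d;\tag{1.4}$$

$$\frac1{2d}\Big(\frac{Tm}{2d+2}\Big)^d\le\mu\le2d\binom Td m^d\qquad\text{if } T>d;\tag{1.5}$$

$$\mu\ge\frac1{8d^2}\binom Td m^d\qquad\text{if } T>d,\ \ m\ge2d(d+1).\tag{1.6}$$

Thus for $T\le d$ not a single vector of the expanded form can be saved in the worst case, while beyond $d$ the exponent stops growing. In our quite regular examples, every system with fewer vectors than the lower estimate has an infinite duality gap. We do not determine the exact value for $T>d$, and for small $m$ the two sides of (1.5) differ by a factor exponential in $d$.

Duality with several aggregated constraints is studied, for example, in [3]. The closest estimates come from discrete geometry, where $T$ unions of $m$ convex sets in $\mathbf R^d$ with no common point are enlarged to unions of polyhedra with no common point. Alon and Smorodinsky [4, Lemma 4.1] do this with $Tm^T$ halfspaces. For fixed $T>d$, the counts in [4, Theorem 5.3] (under bounded overlap) and behind [5, Theorem 1.4] have order $m^{d+1}$. The Tverberg-type examples of [5, 6], combined with the counting argument of [4], give a lower bound of order $m^{\min(T,d)}/\log m$ for fixed $T,d\ge2$. In Section 7 we show that (1.4)–(1.6) hold for this problem too.

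We borrow Lemma 3.1 from the enumeration of nerves by Bukh and Jeffs [7]. Their construction divides $N$ sets into about $d$ groups with separate roles. This leads to the count $(N/d)^d$, which for large $N$ is less than $\binom Nd$ by a factor exponential in $d$. To obtain (1.6), we let each set play all $d$ roles.

## 2. SADDLE POINTS AND AGGREGATED CONSTRAINTS

A pair $[\bar x,\bar U]$ with $\bar x\ge0$ is a *saddle point* if

$$L(x,\bar U)\le L(\bar x,\bar U)\le L(\bar x,U)$$

for all $x\ge0$ and all multiplier systems $U$. For a solvable problem put $v=\operatorname{opt}P$. We call $U$ *exact* if $L(x,U)\le v$ for all $x\ge0$.

**Lemma 2.1.** *The pair $[\bar x,\bar U]$ is a saddle point if and only if $\bar x\in\operatorname{Arg}P$ and $\bar U$ is exact.*

**Proof:** If $x$ is feasible, then $L(x,U)\ge(c,x)$, with equality for the zero system. If $x\ge0$ is infeasible, every block of some disjunction has a violated row. Large multipliers on these rows give $\inf_UL(x,U)=-\infty$.

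Hence the right saddle inequality says that $\bar x$ is feasible and $L(\bar x,\bar U)=(c,\bar x)$. The left one then gives the optimality of $\bar x$ and the exactness of $\bar U$. Conversely, optimality and exactness give $L(x,\bar U)\le v=L(\bar x,\bar U)\le L(\bar x,U)$. ∎

Let $S$ be a set of blocks from distinct disjunctions. Write $F_S(x)=A_Sx-b_S$ for their combined system and $M_S$ for their intersection. A vector $u\ge0$ of multipliers for $F_S$ is called a *tuple*. It has one component for each block of $S$.

We use the following consequence of linear programming duality [9]. If the dual system $A_S^\top u\ge c$, $u\ge0$ is consistent and $(c,x)\le v$ on the possibly empty set $M_S$, then some tuple satisfies

$$(c,x)-(u,F_S(x))\le v,\qquad\forall x\ge0.\tag{2.1}$$

**Lemma 2.2.** *The problem $P$ is proper if and only if it is solvable and the dual of every $P_J$ is consistent. In this case $\mu(P)\le Tm^T$. In particular, quite regular problems are proper.*

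**Proof:** Under the stated conditions, choose a tuple (2.1) for every selection and collect its components in the sets $U_{tj}$. Given $x$, apply (2.1) to a selection attaining the minima in (1.3). This gives $L(x,U)\le v$.

Solvability is necessary by Lemma 2.1. If the dual of $P_J$ is inconsistent, Farkas' lemma gives $r\ge0$ with $A_Jr\le0$ and $(c,r)>0$. Then $L(\lambda r,U)\to+\infty$ as $\lambda\to+\infty$, for every $U$. ∎

**Remark.** At a saddle point of (1.2) written for the union of all $M_J$, the multipliers satisfy (2.1), so their components form an exact system. Our lower estimates therefore also apply to the number of distinct nonzero components, counted block by block.

Given finite sets $U'_{tj}$ of nonnegative vectors, define the *aggregated* blocks

$$\widetilde M_{tj}=\{x\ge0\mid (u,F_{tj}(x))\le0,\ \forall u\in U'_{tj}\}\supset M_{tj}.$$

The sets $\widetilde M_S$ and the problems $\widetilde P_J$ are defined accordingly.

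**Lemma 2.3.** *Let $P$ be solvable. Suppose that for every $J$ the dual of $\widetilde P_J$ is consistent and $(c,x)\le v$ on $\widetilde M_J$. Then the system $U_{tj}=\{0\}\cup RU'_{tj}$ is exact for all large $R$.*

**Proof:** Applying (2.1) to $\widetilde P_J$, we obtain numbers $\lambda_{tu}\ge0$ such that for $x\ge0$

$$(c,x)-v\le\sum_t\sum_{u\in U'_{tj_t}}\lambda_{tu}(u,F_{tj_t}(x))\le\sum_t\max_{u\in U_{tj_t}}(u,F_{tj_t}(x)).$$

The second inequality holds once $R\ge\sum\lambda_{tu}$. Choose one $R$ for all selections, and then take a selection attaining the minima in (1.3). ∎

## 3. THE UPPER ESTIMATE

For a vector $h$ and a set $C$, write $h(C)=\{(h,x)\mid x\in C\}$.

**Lemma 3.1** (see [7, Section 2]). *Let $C_1,\dots,C_T$ be convex subsets of an affine space of dimension $d\le T$, and let $(h,x)$ be nonconstant on this space. Then*

$$h\Big(\bigcap_{t=1}^TC_t\Big)=\bigcap_{|I|=d}h\Big(\bigcap_{t\in I}C_t\Big).$$

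**Proof:** If $\alpha$ belongs to the right side, any $d$ of the sets meet in the hyperplane $(h,x)=\alpha$, which has dimension $d-1$. By Helly's theorem they all meet there. The other inclusion is clear. ∎

**Theorem 3.1.** *Let $T\ge d\ge1$, and let $P$ be proper with $n=d$ or quite regular with $n=d+1$. Then there is an exact system with at most $2\binom{T-1}{d-1}m^{d-1}$ nonzero vectors per block. Consequently,*

$$\mu(P)\le2d\binom Tdm^d.$$

**Proof:** For $c=0$ the zero system is exact, so let $c\ne0$. For each set $S$ of $d$ blocks from distinct disjunctions we record at most two tuples and put their components into the sets $U'_{tj}$. This gives the required count. It remains to choose the tuples so that Lemma 2.3 applies. Note that a tuple $u$ recorded for $S$ satisfies $(u,F_S(x))\le0$ on $\widetilde M_S$.

1) Let $P$ be proper and $n=d$. If $M_S\ne\emptyset$, record an optimal dual vector for each of the problems $\max\{\pm(c,x)\mid x\in M_S\}$ which has a finite value. If $M_S=\emptyset$, record a Farkas tuple, that is, one with $(u,F_S(x))>0$ for all $x\ge0$. In this second case also record a tuple with $A_S^\top u\ge c$, if one exists.

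In both cases $c(\widetilde M_S)=c(M_S)$. By Lemma 3.1,

$$c(\widetilde M_J)\subset\bigcap_{S\subset J}c(\widetilde M_S)=\bigcap_{S\subset J}c(M_S)=c(M_J).\tag{3.1}$$

Thus $(c,x)\le v$ on $\widetilde M_J$.

By Lemma 2.2, $c=A_J^\top u-w$ for some $u,w\ge0$. Carathéodory's theorem allows us to take $u$ with at most $d$ nonzero coordinates. So the system $A_S^\top u\ge c$, $u\ge0$ is consistent for some $S\subset J$ with $|S|=d$, and one of its solutions has been recorded. Therefore the dual of $\widetilde P_J$ is consistent.

2) Let $P$ be quite regular and $n=d+1$. Choose $h$ not collinear with $c$, and put $H_\varepsilon=\{x\mid(c,x)=v+\varepsilon\}$. We arrange that

$$h(\widetilde M_S\cap H_\varepsilon)=h(M_S\cap H_\varepsilon)\quad\text{for all small }\varepsilon>0.\tag{3.2}$$

Each $M_S$ contains a nonempty $M_J$, and hence a point with $(c,x)\le v$. If $(c,x)\le v$ throughout $M_S$, record a tuple (2.1). Both sides of (3.2) are then empty.

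Otherwise $M_S\cap H_\varepsilon\ne\emptyset$ for small $\varepsilon>0$. For each sign, the problem $\max\{\pm(h,x)\mid x\in M_S\cap H_\varepsilon\}$ has the dual

$$\min\{(b_S,u)+\lambda(v+\varepsilon)\mid A_S^\top u+\lambda c\ge\pm h,\ u\ge0,\ \lambda\in\mathbf R\},$$

whose feasible set does not depend on $\varepsilon$. If this set is empty, both intervals in (3.2) are unbounded in the corresponding direction. If it is nonempty, the minimum is attained in a fixed finite set containing one point of each minimal face. The objective is affine in $\varepsilon$, so one pair $(u,\lambda)$ is optimal for all small $\varepsilon>0$. Recording this $u$ for each sign gives (3.2).

Now apply Lemma 3.1 in $H_\varepsilon$, as in (3.1). Since $M_J\cap H_\varepsilon=\emptyset$, we get $\widetilde M_J\cap H_\varepsilon=\emptyset$ for all small $\varepsilon>0$. The convex set $\widetilde M_J$ contains a point with $(c,x)\le v$, so it contains none with $(c,x)>v$. Hence $\widetilde P_J$ is solvable and its dual is consistent. ∎

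## 4. OBSTRUCTIONS TO AGGREGATION

Our lower estimates use a midpoint argument in the manner of the hiding sets of Kaibel and Weltge [8]. Polytopes are allowed to be empty.

An *obstruction* in $\mathbf R^d$ consists of a vector $c$, polytopes $Q_{tj}$ and finite sets $W_{tj}$ of *witnesses*, for $t\le T$ and $j\le m$, with the following properties:

1) each $w\in W_{tj}$ belongs to $\bigcup_{j'}Q_{t'j'}$ for every $t'\ne t$;

2) the midpoint of any two distinct points of $W_{tj}$ belongs to $Q_{tj}$;

3) the set $Q=\bigcap_t\bigcup_jQ_{tj}$ is nonempty, and $(c,w)>\max_{y\in Q}(c,y)$ for every witness $w$.

Its *weight* is $\omega=\sum_{t,j}|W_{tj}|$.

**Lemma 4.1.** *Suppose that 1) and 2) hold. Replace each $Q_{tj}$ by a system of linear inequalities valid on it, using fewer than $\omega$ inequalities in all. Then some witness satisfies all the new disjunctions.*

**Proof:** Some block receives fewer than $|W_{tj}|$ inequalities. By 2), each of them is violated by at most one point of $W_{tj}$. So some $w\in W_{tj}$ satisfies them all. By 1), it satisfies the other disjunctions too. ∎

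**Lemma 4.2.** *An obstruction of weight $\omega>0$ in $\mathbf R^d$ yields a proper problem in $\mathbf R^d$ and a quite regular problem in $\mathbf R^{d+1}$, both with $\mu(P)\ge\omega$. In the second problem, $\sup_{x\ge0}L(x,U)=+\infty$ whenever $|U|<\omega$.*

**Proof:** Translate the obstruction into the nonnegative orthant. Describe each $Q_{tj}$ by inequalities that include upper bounds on all the variables. The problem $\max\{(c,y)\mid y\in Q\}$ is then proper by Lemma 2.2. If $|U|<\omega$, Lemma 4.1 gives a witness with $L(w,U)\ge(c,w)>v$, so $U$ is not exact.

Next let $\gamma$ be the least value of $(c,w)$ over the witnesses, and write

$$Q'_{tj}=Q_{tj}\cap\{y\mid(c,y)\ge\gamma\}=\{y\mid A'_{tj}y\le b'_{tj}\}.\tag{4.1}$$

These polytopes still satisfy 1) and 2), but $\bigcap_t\bigcup_jQ'_{tj}=\emptyset$. Take $x=(y,z)$ and $F_{tj}(x)=A'_{tj}y-zb'_{tj}$, and maximize $z$. Every partial problem has the feasible point $0$ and no feasible point with $z>0$. So the problem is quite regular. If $|U|<\omega$, Lemma 4.1 gives a witness with $L(\lambda(w,1),U)\ge\lambda$ for all $\lambda>0$. ∎

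## 5. THE EXACT VALUE FOR $T\le d$

We construct a configuration in which the blocks of every selection touch at a separate point. For $T=d=2$ it resembles the scalloped polygon of [6]. Related configurations occur in [5, 7].

**Lemma 5.1.** *Let $1\le T\le d$ and $m_1,\dots,m_T\ge1$. There exist distinct points $p_J\in\mathbf R^d$ and affine functions $l_{J1},\dots,l_{JT}$, indexed by $J\in\prod_t\{1,\dots,m_t\}$, such that*

(a) *$\sum_tl_{Jt}\equiv0$, $l_{Jt}(p_J)=0$, and the gradients of $l_{J1},\dots,l_{JT}$ have rank $T-1$;*

(b) *$l_{Jt}(p_{J'})<0$ whenever $J'\ne J$ and $j'_t=j_t$.*

**Proof:** If all $m_t=1$, take the origin and the functions $y_1,\dots,y_{T-1}$, $-(y_1+\dots+y_{T-1})$. We now show how to increase one number $m_r$ by one.

For each $J$ with $j_r=m_r$, let $J^+$ be its copy with $r$-th entry $m_r+1$. Since $T-1<d$, there is a unit vector $e_J$ orthogonal to the gradients of all the $l_{Jt}$. Put $p_{J^+}=p_J+\varepsilon e_J$, and for $t\ne r$ define the new functions

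$$l'_{Jt}(y)=l_{Jt}(y)-\varepsilon(e_J,y-p_J),\qquad l'_{J^+t}(y)=l_{Jt}(y)+\varepsilon(e_J,y-p_{J^+}).$$

Define $l'_{Jr}$ and $l'_{J^+r}$ so that both sums in (a) vanish, and keep all other data. For small $\varepsilon>0$ the points are distinct and (a) holds.

The indices $J$ and $J^+$ agree only in positions $t\ne r$, and there

$$l'_{Jt}(p_{J^+})=l'_{J^+t}(p_J)=-\varepsilon^2<0.$$

Every other value required to be negative in (b) tends, as $\varepsilon\to0$, to a negative value from the old configuration. So (b) also holds for small $\varepsilon$. ∎

**Theorem 5.1.** *If $T\le d$, then $\mu=Tm^T$.*

**Proof:** By Lemmas 2.2 and 4.2, it suffices to find an obstruction of weight $Tm^T$. Apply Lemma 5.1 with all $m_t=m$, and put

$$g_{tj}=\max\{l_{Jt}\mid j_t=j\}.$$

Choose $c$ outside the finitely many spans of gradients in (a). Let $p$ minimize $(c,\cdot)$ among the points $p_J$.

By (a), the vector $c$ and any $T-1$ of the gradients belonging to $J$ are linearly independent. So there is a direction $e_{Jt}$ along which $(c,\cdot)$ increases and all $l_{Jt'}$ with $t'\ne t$ decrease. Put

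$$w_{Jt}=p_J+\delta e_{Jt},\qquad W_{tj}=\{w_{Jt}\mid j_t=j\}.$$

For small $\delta>0$ we have $|W_{tj}|=m^{T-1}$ and $(c,w_{Jt})>(c,p)$. Moreover, (a) and (b) give

$$g_{t'j_{t'}}(w_{Jt})<0\quad(t'\ne t),\qquad g_{tj}\Big(\frac{w_{Jt}+w_{J't}}2\Big)<0\quad(J\ne J',\ j_t=j'_t=j).$$

For the second inequality, note that each function forming $g_{tj}$ is nonpositive at $p_J$ and $p_{J'}$, and negative at one of them at least.

Take a cube $B$ containing $p$ and all the witnesses, and set

$$Q_{tj}=\{y\in B\mid g_{tj}(y)+\eta\,(c,y-p)\le0\}.$$

For small $\eta>0$ the strict inequalities above give properties 1) and 2). The point $p$ belongs to $Q$. If $y\in\bigcap_tQ_{tj_t}$, then summing the inequalities $l_{Jt}(y)+\eta(c,y-p)\le0$ gives $(c,y)\le(c,p)$. This proves 3). ∎

## 6. LOWER ESTIMATES FOR $T>d$

### 6.1. Layered sets

Call a finite set $V\subset\mathbf R^d$ *layered* if it is split into nonempty layers $V_0,V_1,\dots$ so that, for some vector $c$,

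(i) $(c,y)<(c,y')$ whenever $y$ is in a lower layer than $y'$;

(ii) each point of $V_l$ is a vertex of $\operatorname{conv}(V_l\cup V_{l+1}\cup\dots)$.

**Lemma 6.1.** *Let $s\ge1$, and let a layered set $V$ be the solution set of $T-s$ disjunctions of $m$ polytopes. Choose at most $s(m-1)$ layers other than $V_0$. Then there is an obstruction whose weight is the number of points in the chosen layers.*

**Proof:** Put $Y_0=V_0$ and $k=s(m-1)$. List the chosen layers in increasing order as $Y_1,\dots,Y_k$, appending empty sets if necessary. Let $Y'_l$ be the set of midpoints of pairs of distinct points of $Y_l$.

Split $1,\dots,k$ into $s$ groups of $m-1$ consecutive numbers. For the group $e+1,\dots,f$, add a disjunction with the $m$ blocks

$$\operatorname{conv}(Y_0\cup\dots\cup Y_e),\qquad\operatorname{conv}Y'_l\quad(e<l<f),\qquad\operatorname{conv}(Y'_f\cup Y_{f+1}\cup\dots\cup Y_k).$$

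Assign the witness set $Y_l$ to the block built from $Y'_l$, and no witnesses to the other blocks. Properties 1) and 2) hold by construction.

Let $e<l\le f$. A point of $Y_l$ is outside its own block by (ii), and outside the other blocks of this disjunction by (i). By (i), the same disjunction excludes every unchosen layer between $Y_{l-1}$ and $Y_l$. Layers above all the chosen ones meet no new block. Thus $Q=V_0$, and (i) gives 3). ∎

### 6.2. A grid

**Theorem 6.1.** *If $T>d$ and $m\ge2$, then*

$$\mu\ge\frac1{2d}\Big(\frac{Tm}{2d+2}\Big)^d.$$

**Proof:** Put $s=\lfloor T/(d+1)\rfloor$, $k=s(m-1)$ and $\varphi(a)=a+\varepsilon a^2$, where $0<\varepsilon<1/(dk^2)$. Let

$$V=\{(\varphi(a_1),\dots,\varphi(a_d))\mid a\in\{0,\dots,k\}^d\}.$$

This set is obtained from a cube by deleting $k$ open slabs in each coordinate direction. Deleting $m-1$ parallel slabs leaves $m$ boxes, possibly flat. So $V$ is the solution set of $ds\le T-s$ disjunctions. We repeat one of them to have exactly $T-s$.

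Layer $V$ by the value of $\sum a_i$. Condition (i) holds with $c=(1,\dots,1)$. If $a'\ne a$ and $\sum a'_i\ge\sum a_i$, the strict convexity of $\varphi$ gives

$$\sum_i\frac{\varphi(a'_i)-\varphi(a_i)}{\varphi'(a_i)}>\sum_i(a'_i-a_i)\ge0.$$

This proves (ii).

Besides the single point $V_0$ there are $dk$ layers. The $k$ largest of them contain at least $((k+1)^d-1)/d\ge(k+1)^d/(2d)$ points. Since $(s-1)(m-2)\ge0$, we have $k+1\ge(s+1)m/2>Tm/(2d+2)$. Lemmas 6.1 and 4.2 complete the proof. ∎

### 6.3. A folded grid

In the grid, each disjunction controls only one coordinate. We now arrange that the condition "*some* coordinate of $a$ equals $z$" places a point on a single hyperplane. The numbers $a_i$ become the roots of an exponential sum, and the coefficients of the sum become the variables. The passage to a large base $q$ is the usual device of tropical geometry.

**Lemma 6.2.** *Let $K\ge d$ and $\nu=m-d-1\ge1$. There are $K$ disjunctions of $m$ polytopes in $\mathbf R^d$ whose solution set is a layered set of $\binom Kd\nu^d$ points. It has at most $d(K-d+1)\nu$ layers, and its lowest layer is a single point.*

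**Proof:** 1) *The points.* Split $1,\dots,K\nu$ into the *windows* $Z_t=\{(t-1)\nu+1,\dots,t\nu\}$. Let $\mathcal A$ be the set of integer vectors $a$ with $a_1>\dots>a_d$ whose entries lie in distinct windows. Then $|\mathcal A|=\binom Kd\nu^d$. Put

$$\theta_i=\frac1{1+\varepsilon(d-i)},\qquad\beta_i=\sum_{l\le i}\theta_l,\qquad\alpha_i(a)=\sum_{l\le i}\theta_la_l,$$

with $\alpha_0=\beta_0=0$. Summation by parts gives

$$\sum_ia_i=\alpha_d(a)+\varepsilon\sum_{i<d}\alpha_i(a).\tag{6.1}$$

Fix $\varepsilon>0$ so small that $|\alpha_d(a)-\sum a_i|<1/2$ on $\mathcal A$. With $y_0=1$ and a large parameter $q$, define the affine functions

$$f_z(y)=\sum_{i=0}^d(-1)^iq^{-z\beta_i}y_i.$$

For $a\in\mathcal A$ consider the system $f_{a_1}(y)=\dots=f_{a_d}(y)=0$, and substitute $y_i=\zeta_iq^{\alpha_i(a)}$. In the $k$-th equation, the exponent of $q$ at $\zeta_i$ is $\sum_{l\le i}\theta_l(a_l-a_k)$. It is maximal exactly at $i=k-1$ and $i=k$. Divide the equation by this maximal power. As $q\to\infty$, the system tends to the nonsingular system $\zeta_k=\zeta_{k-1}$, $k=1,\dots,d$, with $\zeta_0=1$. So for large $q$ it has a unique solution $y(a)$, and

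$$y_i(a)=(1+o(1))\,q^{\alpha_i(a)}.\tag{6.2}$$

In particular, these points are positive and distinct. Let $V=\{y(a)\mid a\in\mathcal A\}$.

2) *The layers.* Layer $V$ by the value of $\sum a_i$. Each $a_i$ ranges over $(K-d+1)\nu$ consecutive integers, which gives the stated bound on the number of layers. The least sum is attained only at $a_i=(d-i)\nu+1$.

By (6.2) and the choice of $\varepsilon$, condition (i) holds for large $q$ with $(c,y)=y_d$. Let $a'\ne a$ and $\sum a'_i\ge\sum a_i$. The coefficients in (6.1) are positive and $\alpha(a')\ne\alpha(a)$, so $\alpha_i(a')>\alpha_i(a)$ for some $i$. The linear function $\sum_{i=1}^dy_i/y_i(a)$ equals $d$ at $y(a)$, while its value at $y(a')$ tends to infinity with $q$. This proves (ii) for large $q$.

3) *The disjunctions.* The $t$-th disjunction consists of the $\nu+d+1=m$ blocks

$$E_z=\operatorname{conv}\{y(a)\mid z\text{ is an entry of }a\},\qquad z\in Z_t,$$

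$$B_{tr}=\operatorname{conv}\{y(a)\mid a\text{ has no entry in }Z_t\text{ and exactly }r\text{ entries above it}\},\qquad 0\le r\le d.$$

Every point of $V$ satisfies all these disjunctions. Conversely, let $y$ satisfy them, so that $y\in\operatorname{conv}V$. Let $I$ be the set of those $t$ for which $y\in E_z$ with some $z\in Z_t$. The function $f_z$ vanishes on $E_z$. So if $|I|\ge d$, the uniqueness in step 1 gives $y\in V$. We suppose that $|I|<d$ and derive a contradiction.

On the open positive orthant define

$$\tau_i(y)=\Big\lceil\frac1\nu\Big(\frac1{\theta_i}\log_q\frac{y_i}{y_{i-1}}-\frac12\Big)\Big\rceil,\qquad i=1,\dots,d.$$

By (6.2), for large $q$ the number $\tau_i(y(a))$ is the index of the window containing $a_i$. The condition $\tau_i(y)\le t$ is a linear inequality of the form $y_i\le\kappa y_{i-1}$. Hence both upper and lower bounds on $\tau_i$ pass to convex hulls.

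Let $k_t$ be the number of elements of $I$ greater than $t$. We prove by downward induction on $t=K,\dots,0$ that

$$\tau_{k_t+l}(y)\le t+1-l,\qquad1\le l\le d-k_t.\tag{6.3}$$

For $t=K$ this holds on $V$, and therefore on $\operatorname{conv}V$. Assume it for some $t\ge1$.

If $t\in I$, then $k_{t-1}=k_t+1$, and the assertion for $t-1$ is part of (6.3).

If $t\notin I$, then $k_{t-1}=k_t$ and $y\in B_{tr}$ for some $r$. On $B_{tr}$ we have

$$\tau_i\ge t+1\quad(i\le r),\qquad\tau_{r+l}\le t-l\quad(1\le l\le d-r).$$

Since $\tau_{k_t+1}(y)\le t$ by (6.3), the first inequalities force $r\le k_t$. The second ones then give $\tau_{k_t+l}(y)\le t-l$, which completes the induction.

For $t=0$ we obtain $\tau_{|I|+1}(y)\le0$. This is impossible, because all $\tau_i\ge1$ on $\operatorname{conv}V$. So the solution set is $V$. ∎

**Theorem 6.2.** *If $T>d\ge2$ and $m\ge d+3$, then*

$$\mu\ge\frac1{4d^2}\binom Td(m-d-1)^d.$$

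**Proof:** Put $s=\lceil T/(2d)\rceil$ and $K=T-s$. Then

$$K-d+1\ge s.\tag{6.4}$$

For $s=1$ this follows from $T>d$. For $s\ge2$ it follows from $T\ge2d(s-1)+1\ge2s+d-1$.

Take $V$ from Lemma 6.2, and choose the $s(m-1)$ largest layers other than $V_0$, or all of them if there are fewer. We claim that they contain at least

$$\frac{s\,|V|}{d(K-d+1)}=\frac s{d^2}\binom K{d-1}\nu^d\tag{6.5}$$

points. If all are chosen, they contain $|V|-1\ge|V|/2$ points, since $\nu\ge2$. This suffices by (6.4) and $d\ge2$. Otherwise at least $s\nu$ layers are chosen. Since $|V_0|=1$, their average size is at least the average over all layers, and the claim follows from the bound on the number of layers.

Mark $s$ elements of a $T$-element set, and let $X$ be the number of marked elements in a uniformly random $d$-subset. The indicator of the event $X=1$ is at least $X-X(X-1)$. Taking expectations, we obtain

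$$s\binom K{d-1}\Big/\binom Td\ \ge\ \frac{sd}T\Big(1-\frac{(s-1)(d-1)}{T-1}\Big)\ \ge\ \frac14,$$

because each of the two factors is at least $1/2$. It remains to apply (6.5) and Lemmas 6.1 and 4.2. ∎

Theorems 3.1 and 6.1 give (1.5). If $m\ge2d(d+1)$, Bernoulli's inequality gives $(m-d-1)^d\ge m^d/2$. So Theorem 6.2 implies (1.6) for $d\ge2$. For $d=1$, the estimate (1.6) is contained in Theorem 6.1.

## 7. SEPARATION OF CONVEX SETS AND EXACT PENALTY FUNCTIONS

Consider compact convex sets $C_{tj}\subset\mathbf R^d$ with $\bigcap_{t=1}^T\bigcup_{j=1}^mC_{tj}=\emptyset$. Let $\chi(d,T,m)$ be the least total number of linear inequalities that always suffices to enlarge them to polyhedra with the same property.

**Theorem 7.1.** *For $d\ge1$ and $m\ge2$, the relations (1.4)–(1.6) hold with $\chi$ in place of $\mu$.*

**Proof:** The lower estimates follow by applying Lemma 4.1 to the polytopes (4.1) of the obstructions constructed above.

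For the upper estimates, first enlarge the $C_{tj}$ to polytopes. By compactness, this can be done so that the intersection of every selection stays empty. If $T\le d$, take the components of a Farkas tuple for each selection. If $T>d$, repeat the derivation of (3.1) with any $c\ne0$ and without the constraint $x\ge0$. That derivation needs neither solvability nor the sign constraint, and it shows that every $\widetilde M_J$ is empty. ∎

In particular, the count $Tm^T$ of [4, Lemma 4.1] is best possible for $T\le d$. For fixed $T>d$, the true order is $m^d$.

**Theorem 7.2.** *Under the assumptions of Theorem 3.1, there are vectors $R_{tj}\ge0$, having at most $2(n+1)\binom Tdm^d$ positive coordinates in all, such that*

$$\max_{x\ge0}\Big[(c,x)-\sum_t\min_j\,(R_{tj},F_{tj}^+(x))\Big]=\operatorname{opt}P.\tag{7.1}$$

*For the problems of Lemma 4.2, equality (7.1) requires at least $\omega$ positive coordinates.*

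**Proof:** The proof of Theorem 3.1 uses a recorded tuple only through the affine function $(u,F_S(x))$. By Carathéodory's theorem, the same function is given by a tuple with at most $n+1$ positive coordinates. Build an exact system $U$ from such tuples, and let $R_{tj}$ be the coordinatewise maximum of the vectors in $U_{tj}$. The function in (7.1) is at most $L(x,U)\le v$, and it equals $v$ on $\operatorname{Arg}P$.

Conversely, (7.1) implies that deleting all rows with zero coefficients does not change the optimal value. For the problems of Lemma 4.2, at least $\omega$ rows must then remain, by Lemma 4.1. ∎
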